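# L₁-consistent estimation of the error density in regression models with dependent and non-stationary designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density $f$ of the errors in the model $Y_i=m(X_i)+\epsilon_i$. The function $m$ is merely measurable, and each error has mean zero and is independent of the current design point and of the past. We construct a kernel estimate that is $L_1$-consistent for every $f$ under a counting condition on the design. In particular, if $\mathbf E|m(X_1)|<\infty$, it converges with probability one for every stationary design, and in probability for every identically distributed design, however dependent. For a design that is independent of the errors and has a known law, we find the exact condition. An estimate that is consistent in probability for all bounded $m$ and all $f$ exists if and only if, for every countable Borel partition, almost surely infinitely many design points fall into a cell that was visited before. Four counterexamples show the role of the assumptions.

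*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Density estimation, dependent design, $L_1$ error, residuals, universal consistency.

## 1 Introduction

This paper asks what must be assumed about the design of a regression model in order to estimate the density of its errors. The data are $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$, where

$$Y_i=m(X_i)+\epsilon_i ,$$

$m:\mathbb R^d\to\mathbb R$ is an unknown Borel function, and the design $(X_i)$ is a sequence of $\mathbb R^d$-valued random variables. We assume throughout that

$$\epsilon_i\text{ has density }f,\quad \mathbf E\epsilon_i=0,\quad \epsilon_i\text{ is independent of }\mathcal F_{i-1}=\sigma(X_1,\dots,X_i,\epsilon_1,\dots,\epsilon_{i-1}). \tag{1}$$

Thus the errors are i.i.d., while a design point may depend on earlier design points and responses. An estimate $f_n$ of $f$ is judged by $\|f_n-f\|_1=\int|f_n-f|$.

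Devroye, Felber, Kohler and Krzyżak (2012) proved that a kernel estimate based on residuals is strongly $L_1$-consistent for every $f$. They assume that the design is i.i.d. and independent of the errors, and that a strongly $L_1$-consistent estimate of $m$ is available. Györfi and Walk (2012) treated heteroscedastic errors with a conditional density, and Györfi and Walk (2013) obtained rates, in both cases for i.i.d. data. Bott, Devroye and Kohler (2013) regarded residuals as data with small measurement errors. Work on sharp rates (Efromovich (2005)) and on autoregression (Hilgert and Portier (2012)) uses regularity of $m$ and $f$. For general stationary ergodic samples, Adams and Nobel (1998) showed that no estimate of the marginal density is universally consistent.

General designs have been studied for the sequential prediction of $m(X_i)$. Hanneke (2021) introduced the condition that the design visits $o(n)$ cells of every countable Borel partition up to time $n$. He showed that it is necessary for universally consistent prediction. Blanchard (2022) proved sufficiency for noiseless responses, and Blanchard and Jaillet (2023) for noisy responses under an integrability condition.

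Our aim is to remove from the theorem of Devroye et al. (2012) both the i.i.d. design and the assumed regression estimate. Theorem 1 gives one estimate that is consistent under a condition of Hanneke's type, which covers all stationary designs with $\mathbf E|m(X_1)|<\infty$. Theorem 2 gives a necessary and sufficient condition for consistency in probability, when $m$ is bounded and the design is independent of the errors and has a known law. This condition is strictly weaker than the one for prediction, so $f$ can be estimated under designs for which $m$ cannot be predicted. Theorem 3 shows that several natural extensions are false for every estimate. Section 2 contains the construction, Section 3 the results, and Section 4 the proofs.

## 2 Definition of the estimates

We divide the sample into small groups and split each group in two. The groups are the nodes of a digital search tree with buckets (cf. Flajolet and Richmond (1992)). Limiting how often an observation is used is an idea of Blanchard (2022).

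Enumerate the open boxes with rational corners as $B_1,B_2,\dots$, and call the binary sequence $(I_{B_l}(x))_{l\ge1}$ the *code* of $x\in\mathbb R^d$. Fix $k\in\mathbb N$. The indices $i=1,2,\dots$ are assigned in turn to groups of capacity $2k$.

* There is one *tree group* for each finite binary word, including the empty word. If $X_i$ equals fewer than $2k$ of $X_1,\dots,X_{i-1}$, then $i$ joins the group of the shortest prefix of the code of $X_i$ whose group is not yet full.
* All later occurrences of a point $x$ are collected, in order of arrival, into *repetition groups* of $2k$ indices, each of which contains occurrences of $x$ only.

The first $k$ members of a group are *training indices* and the others are *test indices*. For a test index $i$ put

$$\hat\epsilon_{i,k}=Y_i-\frac1k\sum_{j}Y_j ,$$

where $j$ runs over the training indices of the group of $i$. Let $\mathcal I_{k,r}$ be the set of test indices $i\le r$. We will see that $|\mathcal I_{k,r}|\ge r/20$ for $k\le r/8$.

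Next we select the least dispersed set of residuals. Let $8\le r_n\le n$ be integers (for $n\ge 8$) with $r_n\to\infty$, arbitrarily slowly. With $\rho(t)=\sqrt{1+t^2}$, let $(\hat k,\hat r,\hat c)$ be the lexicographically first minimizer of

$$J(k,r,c)=\frac1{|\mathcal I_{k,r}|}\sum_{i\in\mathcal I_{k,r}}\rho(\hat\epsilon_{i,k}+c)$$

over $r_n\le r\le n$, $1\le k\le r/8$ and $c\in C_r=\{j/r:j\in\mathbb Z,\ |j|\le r^2\}$. Let $\bar\epsilon$ be the average of the $\hat\epsilon_{i,\hat k}$ over $\hat{\mathcal I}=\mathcal I_{\hat k,\hat r}$. For a density $K$ and bandwidths $h_r>0$, the estimate is

$$f_n(y)=\frac1{|\hat{\mathcal I}|\,h_{\hat r}}\sum_{i\in\hat{\mathcal I}}K\left(\frac{y-\hat\epsilon_{i,\hat k}+\bar\epsilon}{h_{\hat r}}\right).$$

It uses no knowledge of the law of the design.

## 3 Main results

A *partition* is always a countable partition of $\mathbb R^d$ into Borel sets. For a partition $\mathcal P$, let $N_n(\mathcal P)$ be the number of cells visited by $X_1,\dots,X_n$. Let $T_n(\mathcal P)$ be the sum of the $N_n(\mathcal P)$ largest of the numbers $1+|m(X_i)|$, $i\le n$. For bounded $m$, $T_n$ and $N_n$ are of the same order.

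**Theorem 1.** *Assume (1). Let $f_n$ be the estimate of Section 2, where $K$ is any density, $h_r\to0$ and $rh_r\to\infty$. If for every partition $\mathcal P$*

$$\min_{r_n\le r\le n}\frac{T_r(\mathcal P)}r\to0\quad a.s., \tag{2}$$

*then $\|f_n-f\|_1\to0$ a.s. If (2) holds in probability for every partition, then $\|f_n-f\|_1\to0$ in probability.*

**Corollary 1.** *Assume (1), and let $K$ and $h_r$ be as in Theorem 1. Then $\|f_n-f\|_1\to0$*

*(a) almost surely, if $(X_i)$ is strictly stationary and $\mathbf E|m(X_1)|<\infty$;*

*(b) in probability, if the $X_i$ are identically distributed and $\mathbf E|m(X_1)|<\infty$;*

*(c) almost surely, in the autoregression $X_i=(Y_{i-1},\dots,Y_{i-d})$ with any initial law, if $|m(x)|\le\lambda\|x\|_\infty+b$ for some $0<\lambda<1$ and $b<\infty$.*

**Remark 1.** For i.i.d. designs with $\mathbf E|Y_1|<\infty$, part (a) gives the conclusion of Theorem 1 of Devroye et al. (2012), for a different estimate and without their conditions on $K$ beyond its being a density. No mixing, ergodicity or continuity is needed in any part. We keep the independence of $\epsilon_i$ and $X_i$, so the heteroscedastic results of Györfi and Walk (2012) are not contained in ours.

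If the law of the design is known, much less than (2) is enough, and the exact condition can be given.

**Theorem 2.** *Fix the law of the design, and assume that the design is independent of the errors. The following statements are equivalent.*

*(i) There is an estimate $f_n$, which may depend on the law of the design, such that $\|f_n-f\|_1\to0$ in probability for every bounded Borel function $m$ and every density $f$ with mean zero.*

*(ii) For every partition $\mathcal P$,*

$$n-N_n(\mathcal P)\to\infty\quad a.s. \tag{3}$$

**Remark 2.** Lemma 4 below makes (3) easy to check. Let the $X_i$ be independent and normal, with mean zero and covariance $\sigma_i^2$ times the identity, where $\sigma_i\ge1$. By Lemma 4 and the Borel–Cantelli lemmas, (ii) holds if and only if $\sum_i\sigma_i^{-d}=\infty$. For $\sigma_i=i^{1/d}$, the partition into unit cubes has $\mathbf EN_n\ge n/2$. Hence, by Hanneke (2021), no rule predicts every bounded $m$ consistently, even without noise. Yet $f$ can be estimated. Condition (ii) also holds for a deterministic design that uses each of its points exactly twice.

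The last theorem concerns arbitrary estimates that do not depend on the law of the design.

**Theorem 3.** *Let $d=1$, and consider designs that are independent of the errors. No estimate is $L_1$-consistent for all densities $f$ with mean zero in any one of the following senses:*

*(a) in probability, for all $m$ with $|m|\le1$ and all designs with $\limsup_n N_n(\mathcal P)/n\le\eta$ a.s. for every $\mathcal P$, where $\eta\in(0,1)$ is fixed;*

*(b) in probability, for all $m$ with $|m|\le1$ and all designs with $\liminf_n N_n(\mathcal P)/n=0$ a.s. for every $\mathcal P$;*

*(c) almost surely, for all $m$ with $|m|\le1$ and all designs in which each $X_i$ is uniform on $[0,1]$;*

*(d) in probability, for all Borel functions $m$ and the i.i.d. uniform design on $[0,1]$.*

**Remark 3.** By (a) and (b), the limit zero in (2) cannot be replaced by a small constant, and the minimum over $[r_n,n]$ cannot be replaced by a limit inferior. These parts also show that Theorem 2 needs the law of the design to be known. By (c), Corollary 1(b) does not hold almost surely for any estimate. By (d), neither the moment condition in Corollary 1 nor the boundedness in Theorem 2 can simply be deleted. We do not know the exact condition for almost sure convergence in the setting of Theorem 2.

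## 4 Proofs

Write $\mu=\sum_i2^{-i}\mathbf P_{X_i}$. Almost surely the design avoids any given $\mu$-null set. Put $K_h(y)=K(y/h)/h$.

### 4.1 Proof of Theorem 1

The group of $i$, and whether $i$ is a test index, are $\mathcal F_{i-1}$-measurable. For a test index we have $\hat\epsilon_{i,k}=\epsilon_i+\Delta_{i,k}$, where $\Delta_{i,k}=m(X_i)-\frac1k\sum_jY_j$ is $\mathcal F_{i-1}$-measurable.

Suppose that $M$ groups are full at time $r$. Every nonempty tree group except the root has a full parent, so at most $2M+1$ tree groups are nonempty. A point with a repetition group occupies $2k$ places in tree groups. So there are at most $2M+1$ such points, and each has at most one unfinished repetition group. Hence $r\le2k(5M+2)$, and

$$|\mathcal I_{k,r}|\ge kM\ge r/20\qquad(k\le r/8). \tag{4}$$

Call a group *$\delta$-bad* at time $r$ if it has members $i,j\le r$ with $|m(X_i)-m(X_j)|>\delta$. The first lemma refines a partition until the early design points are separated, a device also used by Hanneke (2021) and Blanchard (2022).

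**Lemma 1.** *For every $\delta>0$ there are a partition $\mathcal P_\delta$ and an a.s. finite integer-valued random variable $W_\delta$ such that, almost surely, for all $k$ and $r$, at most $2kW_\delta N_r(\mathcal P_\delta)$ groups are $\delta$-bad at time $r$.*

**Proof.** Apply inner regularity of $\mu$ repeatedly within the sets $\{j\delta\le m<(j+1)\delta\}$. This gives disjoint compact sets $F_1,F_2,\dots$ with $\mu(\bigcup_t F_t)=1$, on each of which $m$ oscillates by at most $\delta$. The set $F_t$ is covered by finitely many boxes $B_l$ that miss $F_1\cup\dots\cup F_{t-1}$. So there is an integer $a_t$ such that the code of any point of $F_t$ differs, within the first $a_t$ digits, from the code of any point of $F_1\cup\dots\cup F_{t-1}$.

A bad group is a tree group with design points in at least two of the sets $F_t$. Charge it to the largest such $t$. Its word is then shorter than $a_t$, so at most $2^{a_t}$ groups are charged to $t$. Let $v_t(r)$ be the number of distinct points of $F_t$ among $X_1,\dots,X_r$. Each point occurs at most $2k$ times in tree groups. Hence the number of bad groups is at most

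$$2k\sum_t\min\{2^{a_t},v_t(r)\}.$$

Cut $F_t$ into finitely many Borel pieces, so small that with probability at least $1-2^{-t}$ the first $2^{a_t}$ distinct design points in $F_t$ (all of them, if there are fewer) lie in different pieces. Let $\mathcal P_\delta$ consist of all these pieces and the remaining null set. By the Borel–Cantelli lemma, the separation holds for all $t$ larger than some a.s. finite $t_0$. The sum above is then at most $\sum_{t\le t_0}2^{a_t}+N_r(\mathcal P_\delta)$. Take $W_\delta=1+\sum_{t\le t_0}2^{a_t}$. □

**Lemma 2.** *There are numbers $\beta_k\to0$ such that for fixed $k$ and $\delta$, almost surely, as $r\to\infty$,*

$$\frac1r\sum_{i\in\mathcal I_{k,r}}|\Delta_{i,k}|\le\delta+4k^2W_\delta\frac{T_r(\mathcal P_\delta)}r+\beta_k+o(1).$$

**Proof.** Let $G$ run over the groups that have a test index by time $r$. There are at most $r/k$ of them. Let $S_G$ be the sum of the errors at the training indices of $G$. For a test index $i\le r$ in $G$, $|\Delta_{i,k}|$ is at most $|S_G|/k$ plus the oscillation of $m$ over the members of $G$ at time $r$. Therefore

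$$\sum_{i\in\mathcal I_{k,r}}|\Delta_{i,k}|\le\delta r+2k\sum_{G\text{ bad}}\ \max_{i\in G,\,i\le r}|m(X_i)|+\sum_G|S_G| .$$

The groups are disjoint, so by Lemma 1 the sum of the maxima is at most $2kW_\delta T_r(\mathcal P_\delta)$.

For the last sum put $b=k^{1/4}$, $\xi_i=\epsilon_iI_{\{|\epsilon_i|\le b\}}-\mathbf E\{\epsilon_1I_{\{|\epsilon_1|\le b\}}\}$ and $\zeta_i=\epsilon_i-\xi_i$. Let $V_r$ be the sum, over all groups, of the squared sum of the $\xi_i$ at the training indices $i\le r$ of the group. If $i$ is a test index, then $V_i=V_{i-1}$. Otherwise $V_i-V_{i-1}=\xi_i^2+2\xi_i\sigma_i$, where $\sigma_i$ is $\mathcal F_{i-1}$-measurable and $|\sigma_i|\le2bk$. The strong law for bounded martingale differences gives $\limsup V_r/r\le4b^2$ a.s. By Cauchy–Schwarz,

$$\frac1r\sum_G|S_G|\le\sqrt{\frac{V_r}{kr}}+\frac1r\sum_{i\le r}|\zeta_i| .$$

The limit superior of the right side is a.s. at most

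$$\beta_k=2k^{-1/4}+2\mathbf E\{|\epsilon_1|I_{\{|\epsilon_1|>k^{1/4}\}}\}. \qquad\square$$

Let $Q_{k,r,c}$ and $\nu_{k,r,c}$ be the empirical distributions of $\hat\epsilon_{i,k}+c$ and of $\Delta_{i,k}+c$, respectively, over $i\in\mathcal I_{k,r}$. For $p\in\mathbb N$, let $\mathcal A_{r,p}$ consist of the intervals $[jh_r/p,(j+1)h_r/p)$ that meet $[-p,p]$, together with the complement of their union. We identify densities with the corresponding measures. The next lemma adapts the counting argument of Devroye (1983).

**Lemma 3.** *For every $p$, almost surely,*

$$\max_{k\le r/8,\ c\in C_r}\ \sum_{A\in\mathcal A_{r,p}}\left|Q_{k,r,c}(A)-(f*\nu_{k,r,c})(A)\right|\to0\qquad(r\to\infty).$$

**Proof.** For a Borel set $A$,

$$|\mathcal I_{k,r}|\,\big(Q_{k,r,c}(A)-(f*\nu_{k,r,c})(A)\big)=\sum_{i\in\mathcal I_{k,r}}\Big(I_A(\hat\epsilon_{i,k}+c)-\mathbf P\{\hat\epsilon_{i,k}+c\in A\mid\mathcal F_{i-1}\}\Big).$$

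This is a sum of $r$ martingale differences bounded by one. By the Azuma–Hoeffding inequality, its modulus exceeds $tr$ with probability at most $2e^{-t^2r/2}$. The sum in the lemma is twice the largest discrepancy over unions of cells. Since $|\mathcal A_{r,p}|\le2p^2/h_r+3=o(r)$, there are $2^{o(r)}$ choices of $k$, $c$ and such a union. The union bound, (4) and the Borel–Cantelli lemma finish the proof. □

Put $R(u)=\mathbf E\rho(\epsilon_1+u)$. This function is finite and strictly convex, and $R(u)\ge|u|$. So it has a unique minimizer $u_0$. By optional skipping, the errors at the successive test indices for a fixed $k$ are i.i.d. with density $f$. Hence

$$\frac1{|\mathcal I_{k,r}|}\sum_{i\in\mathcal I_{k,r}}\rho(\epsilon_i+u_0)\to R(u_0)\quad a.s.\qquad(r\to\infty). \tag{5}$$

Fix an outcome for which (5) and Lemmas 2 and 3 hold for all $k$, $p$ and $\delta\in\{1,1/2,1/3,\dots\}$. We show:

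(∗) *Along any sequence of sample sizes $n\to\infty$ on which the minimum in (2) tends to zero for each of the partitions $\mathcal P_1,\mathcal P_{1/2},\dots$, we have $\|f_n-f\|_1\to0$.*

This gives the almost sure statement at once. If (2) holds in probability, every subsequence has a further subsequence on which it holds a.s. for these countably many partitions. So (∗) also gives the statement in probability. Below, $Q_n$ and $\nu_n$ are the measures belonging to $(\hat k,\hat r,\hat c)$, and $h=h_{\hat r}$. Since $\hat r\ge r_n$, we have $\hat r\to\infty$ and $h\to0$.

In the *first step* we show

$$\limsup_n\int\rho\,dQ_n\le R(u_0). \tag{6}$$

Fix $k$ and $\delta$. Let $r$ attain the minimum in (2) for $\mathcal P_\delta$, and let $c\in C_r$ be nearest to $u_0$. For large $n$ the triple $(k,r,c)$ takes part in the minimization. As $\rho$ is 1-Lipschitz, (4), (5) and Lemma 2 give

$$\int\rho\,dQ_n\le J(k,r,c)\le R(u_0)+20(\delta+\beta_k)+o(1).$$

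Let $\delta\to0$ and $k\to\infty$.

In the *second step* we show

$$\nu_n\to\delta_{u_0}\ \text{weakly}\qquad\text{and}\qquad\int t\,Q_n(dt)\to u_0 , \tag{7}$$

where $\delta_{u_0}$ is the point mass at $u_0$. By (6), $(Q_n)$ is tight. Take a subsequence on which $Q_n\to Q$ weakly. By Lemma 3 and $h\to0$, $\int\psi\,d(Q_n-f*\nu_n)\to0$ for every continuous $\psi$ with compact support. Since $Q$ is a probability measure, $f*\nu_n\to Q$ weakly. So $(\nu_n)$ is tight, and on a further subsequence $\nu_n\to\nu$ with $Q=f*\nu$. Now

$$R(u_0)\le\int R\,d\nu=\int\rho\,dQ\le\liminf_n\int\rho\,dQ_n\le\limsup_n\int\rho\,dQ_n\le R(u_0).$$

Hence $\nu=\delta_{u_0}$ and $\int\rho\,dQ_n\to\int\rho\,dQ$. The latter makes $\rho$, and so $|t|$, uniformly integrable under $(Q_n)$. Thus the means of $Q_n$ converge to the mean $u_0$ of $Q$. Every subsequence has a further subsequence with these limits, which proves (7).

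In the *third step* we bound the $L_1$ error. Let $\omega(s)=\sup_{|t|\le s}\|K(\cdot-t)-K\|_1$, so that $\omega(s)\to0$ as $s\to0$. Move the mass in each interval of $\mathcal A_{\hat r,p}$ to its left endpoint. This gives

$$\|K_h*Q_n-K_h*f*\nu_n\|_1\le2\omega(1/p)+\sum_{A\in\mathcal A_{\hat r,p}}|Q_n(A)-(f*\nu_n)(A)|+(Q_n+f*\nu_n)([-p,p]^c).$$

By Lemma 3 and tightness, the right side vanishes when first $n\to\infty$ and then $p\to\infty$. By (7) and the continuity of translation in $L_1$,

$$\|K_h*f*\nu_n-f(\cdot-u_0)\|_1\le\|K_h*f-f\|_1+\int\|f(\cdot-u)-f(\cdot-u_0)\|_1\,\nu_n(du)\to0 .$$

Finally, $f_n(y)=(K_h*Q_n)\big(y+\int t\,Q_n(dt)\big)$, and the shift tends to $u_0$ by (7). This proves (∗). □

### 4.2 Proof of Corollary 1

It suffices to show $T_n(\mathcal P)/n\to0$ in the stated mode. Let $\mathcal P=\{A_1,A_2,\dots\}$ and $\bar A_q=\bigcup_{j>q}A_j$. For $L>0$,

$$T_n(\mathcal P)\le LN_n(\mathcal P)+\sum_{i\le n}(1+|m(X_i)|-L)_+\le Lq+\sum_{i\le n}\psi_{L,q}(X_i), \tag{8}$$

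where $\psi_{L,q}=LI_{\bar A_q}+(1+|m|-L)_+$. In (a) and (b) we have $\inf_{L,q}\mathbf E\psi_{L,q}(X_1)=0$. Taking expectations proves (b). In case (a), Birkhoff's theorem gives $\mathbf E\limsup_nT_n(\mathcal P)/n\le\mathbf E\psi_{L,q}(X_1)$, which proves the claim.

For (c), extend the errors to a two-sided i.i.d. sequence and put

$$Z_i=\sum_{j\ge0}\lambda^{j/d}(b+|\epsilon_{i-j}|).$$

This sequence is stationary, ergodic and integrable. It satisfies $Z_i\ge b+|\epsilon_i|+\lambda Z_{i-l}$ for $1\le l\le d$. By induction, $|Y_i|\le\|X_1\|_\infty+Z_i$. The ergodic theorem therefore gives

$$\lim_{L\to\infty}\limsup_n\frac1n\sum_{i\le n}\Big((1+|m(X_i)|-L)_++I_{\{\|X_i\|_\infty>L\}}\Big)=0\quad a.s. \tag{9}$$

Given $\mathcal F_{i-1}$, the vector $X_{i+d}$ is the image of $(\epsilon_i,\dots,\epsilon_{i+d-1})$ under a triangular map that preserves Lebesgue measure. Hence $\mathbf P\{X_{i+d}\in A\mid\mathcal F_{i-1}\}\le\kappa(\mathrm{Leb}(A))$, where $\kappa(t)$ is the supremum of the integrals of $f^{\otimes d}$ over sets of measure at most $t$. Note that $\kappa(t)\to0$ as $t\to0$. The martingale strong law, applied on each residue class modulo $d$, yields

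$$\limsup_n\frac1n\sum_{i\le n}I_A(X_i)\le\kappa(\mathrm{Leb}(A))\quad a.s.$$

Take $A=\bar A_q\cap[-L,L]^d$, let $q\to\infty$, and use (9). This gives $N_n(\mathcal P)/n\to0$ a.s. The first inequality in (8), together with (9), completes the proof. □

### 4.3 Proof of Theorem 2

Let $\varphi$ be the standard normal density, and put $g=(\varphi(\cdot-1)+\varphi(\cdot+1))/2$. We use the following observation several times. If an estimate is consistent in each model of a family with error density $\varphi$, then by Fubini's theorem and dominated convergence it tends to $\varphi$, in the same mode, under any mixture of these models.

**(i) implies (ii).** Given a partition, let $m$ take independent random signs on its cells, and let $f=\varphi$. Denote the resulting mixture by $\mathbf P_*$. Let $\mathbf P_0$ be the model with the same design, $m=0$ and $f=g$. Let $E_{s,n}$ be the event that each of $X_{s+1},\dots,X_n$ falls into a cell not visited before.

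Condition on a design in $E_{s,n}$. Under $\mathbf P_*$, the responses $Y_{s+1},\dots,Y_n$ are then i.i.d. with density $g$ and independent of $Y_1,\dots,Y_s$. Since $\varphi(\cdot\pm1)\le2g$, we get

$$\mathbf P_*(A\cap E_{s,n})\le2^s\,\mathbf P_0(A)\qquad(A\in\sigma(\mathcal D_n)). \tag{10}$$

If (3) fails, then $E=\bigcap_nE_{s,n}$ has positive probability for some $s$. An estimate as in (i) tends to $g$ under $\mathbf P_0$. By (10), it tends to $g$ in $\mathbf P_*$-probability on $E$. But it also tends to $\varphi$ in $\mathbf P_*$-probability, a contradiction.

**(ii) implies (i).** Let $H$ be the event that infinitely many design points are equal to an earlier one.

**Lemma 4.** *Statement (ii) holds if and only if, for every partition, almost surely on $H^c$ some cell is visited infinitely often.*

**Proof.** The "if" part is clear. Conversely, suppose that for a partition $\{A_j\}$ the event $E$, that $H^c$ occurs and every cell is visited finitely often, has probability $\pi>0$. Cut $A_j$ into countably many pieces, so small that the probability that $E$ occurs and two distinct design points share one of these pieces is at most $\pi2^{-j-1}$. With probability at least $\pi/2$, the event $E$ occurs and no two distinct design points share a cell of the refined partition. Then $n-N_n$ counts exact repetitions only, so it is bounded. This contradicts (3). □

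We construct one estimate that is consistent on $H^c$ and one that is consistent on $H$. At time $n$ we use the second if $\mathbf P\{H\mid X_1,\dots,X_n\}>1/2$, and the first otherwise. By Lévy's zero-one law, this choice is a.s. eventually correct.

**The estimate on $H^c$.** Assume $\mathbf P(H^c)>0$, condition on $H^c$, and define $\mu$ from the conditional law. The design is still independent of the errors. We select a subsample to which Theorem 1 applies.

In the *first step* we show that

$$\eta(M):=\sup_{\mu(S)\le1/M}\mathbf P\{X_i\in S\text{ for all large }i\}\to0\qquad(M\to\infty).$$

Otherwise there are sets $S_j$ with $\mu(S_j)\le2^{-j}$ for which these probabilities are at least some $\eta_0>0$. Put $\bar S_j=\bigcup_{l\ge j}S_l$. The events $\{X_i\in\bar S_j\text{ for all large }i\}$ decrease in $j$, so their intersection has probability at least $\eta_0$. On it, the sets $\bar S_1^c$ and $\bar S_j\setminus\bar S_{j+1}$, $j\ge1$, are visited finitely often. The remaining set $\bigcap_j\bar S_j$ is $\mu$-null. This contradicts Lemma 4.

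In the *second step* we use a version of the filling scheme of Chacon and Ornstein (1960). Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of everything else. For $s,M\in\mathbb N$, let $\tau=\tau(s,M)$ be the first $i>s$ with $U_i\le\alpha_i(X_i)$, where the functions $\alpha_i$ are defined recursively. Start with $\ell_s=0$. Let $w_i$ be a finite Borel version of the $\mu$-density of $A\mapsto\mathbf P\{\tau\ge i,X_i\in A\}$, which depends only on the earlier functions $\alpha_j$. Set

$$\ell_i=\min\{M,\ell_{i-1}+w_i\},\qquad\alpha_i=(\ell_i-\ell_{i-1})/w_i\qquad(0/0=1).$$

Then $\mathbf P\{\tau=i,X_i\in A\}=\int_A(\ell_i-\ell_{i-1})\,d\mu$. With $\ell_\infty=\lim_i\ell_i$ we get

$$\mathbf P\{\tau<\infty,X_\tau\in A\}=\int_A\ell_\infty\,d\mu\le M\mu(A). \tag{11}$$

In particular, $S=\{\ell_\infty=M\}$ satisfies $\mu(S)\le1/M$. Outside $S$ all $\alpha_i$ equal one. So $\tau=\infty$ forces $X_i\in S$ for all $i>s$, and $\mathbf P\{\tau=\infty\}\le\eta(M)$.

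In the *third step* we choose integers $1=s_0<s_1<\cdots$ such that

$$\mathbf P\{\tau(s_{j-1},M)>s_j\}\le\eta(M)+1/M\qquad\text{for all }M\le j .$$

Let $\tau_j=\tau(s_{j-1},M)$ for the least $M\le j$ for which this time is at most $s_j$. If there is no such $M$, let $\tau_j=s_j$. Summing (11) over $1,\dots,M$ gives

$$\mathbf P\{X_{\tau_j}\in A\}\le M^2\mu(A)+\eta(M)+1/M\qquad(j\ge M).$$

Let $N_r'(\mathcal P)$ be the number of cells visited by $X_{\tau_1},\dots,X_{\tau_r}$. With $\bar A_q$ as in Section 4.2,

$$\limsup_r\frac{\mathbf EN_r'(\mathcal P)}r\le M^2\mu(\bar A_q)+\eta(M)+1/M .$$

Letting $q\to\infty$ and then $M\to\infty$ shows that $N_r'(\mathcal P)/r\to0$ in probability. The errors $\epsilon_{\tau_j}$ are i.i.d. with density $f$ and independent of $(X_{\tau_j})$, and $m$ is bounded. At time $n$, apply the estimate of Section 2 to the pairs $(X_{\tau_j},Y_{\tau_j})$ with $s_j\le n$. By Theorem 1 it is consistent in probability.

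It remains to remove the randomization. All $U_i$ can be obtained from the binary digits of one uniform variable $U$. Replace $U$ by the fractional part of $Y_1$, which is not otherwise used. Given the design, this fractional part has a density and is independent of $\epsilon_2,\epsilon_3,\dots$. So the new joint law of $(U,(X_i)_{i\ge1},(\epsilon_i)_{i\ge2})$ is absolutely continuous with respect to the old one. Convergence in probability is therefore preserved.

**The estimate on $H$.** Here we use a variant of Kotlarski's (1967) lemma. Analyticity replaces the assumption that characteristic functions have no zeros, as in Evdokimov and White (2012). In this part, hats denote characteristic functions.

For $B\in\mathbb N$, let $\mathcal K_B$ be the set of pairs $(Q,\nu)$ of probability measures on $\mathbb R$ with

$$\int|t|\,Q(dt)\le B,\qquad\nu([-B,B])=1,\qquad\int t\,\nu(dt)=0 .$$

This set is weakly compact. Let $\Phi(Q,\nu)$ be the law on $\mathbb R^2$ with characteristic function $\hat Q(s)\hat Q(t)\hat\nu(s+t)$. For laws $G,G'$ on $\mathbb R^2$, let $D(G,G')$ be the distance between $\hat G$ and $\hat G'$ in $L_2$ of the standard normal distribution on $\mathbb R^2$. The metric $D$ is unchanged by a common translation of $G$ and $G'$, and $\Phi$ is continuous.

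The map $\Phi$ is injective on $\mathcal K_B$. Indeed, let $\Phi(Q_1,\nu_1)=\Phi(Q_2,\nu_2)$. Setting $t=0$ gives $\hat Q_1\hat\nu_1=\hat Q_2\hat\nu_2$. Near zero, the smooth function $q=\hat\nu_2/\hat\nu_1=\hat Q_1/\hat Q_2$ therefore satisfies $q(s)q(t)=q(s+t)$. Both $\nu_j$ are centered, so $q'(0)=0$, and hence $q=1$ near zero. The $\hat\nu_j$ are entire functions, so they agree everywhere and their zeros are isolated. Thus $Q_1=Q_2$.

Put $\varphi_B(y)=B\varphi(By)$. By Scheffé's lemma, $Q\mapsto\varphi_B*Q$ is continuous from the weak topology into $L_1$. By compactness there is $\gamma_B>0$ such that, on $\mathcal K_B$,

$$D(\Phi(Q_1,\nu_1),\Phi(Q_2,\nu_2))\le\gamma_B\quad\Longrightarrow\quad\|\varphi_B*Q_1-\varphi_B*Q_2\|_1\le1/B. \tag{12}$$

Choose integers $B(r)\to\infty$ so slowly that $3r^{-1/4}\le\gamma_{B(r)}$ for large $r$. Choose finite sets $\mathcal N_r\subset\mathcal K_{B(r)}$ whose images under $\Phi$ are $r^{-1/4}$-nets of $\Phi(\mathcal K_{B(r)})$. These choices do not depend on $m$ or $f$.

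Pair the first occurrence of each design point with its second, the third with the fourth, and so on. On $H$ this produces infinitely many disjoint pairs, which we order by time of completion. Condition on the design. The responses of the pairs are $(\theta_j+e_j,\theta_j+e_j')$, where $(\theta_j)$ is a bounded deterministic sequence and all $e_j,e_j'$ are independent with density $f$.

Let $G_r$ be the empirical distribution of the first $r$ response pairs, and let $\bar G_r$ be its expectation. Then $\mathbf ED(G_r,\bar G_r)\le r^{-1/2}$, and changing one pair changes $D(G_r,\bar G_r)$ by at most $2/r$. By the inequality of McDiarmid (1989) and the Borel–Cantelli lemma, a.s. $D(G_r,\bar G_r)\le r^{-1/4}$ for all large $r$.

Subtract the observed mean $\bar\theta_r+\bar e_r$ of the first coordinates from both coordinates. This turns $G_r$ into an observable law $G_r^\circ$. It turns $\bar G_r$ into $\Phi(Q_r,\nu_r)$, where $Q_r$ has density $f(\cdot+\bar e_r)$ and $\nu_r$ is the empirical distribution of $\theta_j-\bar\theta_r$, $j\le r$. Since $\bar e_r\to0$ a.s., we have $(Q_r,\nu_r)\in\mathcal K_{B(r)}$ for large $r$.

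Let $(Q_r^*,\nu_r^*)$ minimize $D(\Phi(Q,\nu),G_r^\circ)$ over $\mathcal N_r$. For large $r$ the minimum is at most $2r^{-1/4}$, so

$$D(\Phi(Q_r^*,\nu_r^*),\Phi(Q_r,\nu_r))\le3r^{-1/4}.$$

By (12),

$$\|\varphi_{B(r)}*Q_r^*-f\|_1\le\frac1{B(r)}+\|f(\cdot+\bar e_r)-f\|_1+\|\varphi_{B(r)}*f-f\|_1\to0\quad a.s.$$

At time $n$ we use $\varphi_{B(r)}*Q_r^*$, where $r$ is the number of completed pairs. The proof is complete. □

### 4.4 Proof of Theorem 3

In each part, suppose that $f_n$ is such an estimate. We exhibit a mixture of admissible models with error density $\varphi$ under which $f_n$ does not tend to $\varphi$. The inductive choice of sample sizes is a standard method, cf. Adams and Nobel (1998).

**(a)** Let the $X_i$ be i.i.d. uniform on $[0,1]$. Independently, let the $\theta_i$ be i.i.d., equal to each of $\pm1$ with probability $\eta/2$ and to $0$ otherwise. Put $Y_i=\theta_i+\epsilon_i$ with standard normal errors.

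Condition on all $\theta_i$ and on those $X_i$ for which $\theta_i\ne0$. Define $m(X_i)=\theta_i$ at these countably many fixed points, and $m=0$ elsewhere. Then $Y_i=m(X_i)+\epsilon_i$ a.s. The fixed indices have asymptotic density $\eta$. The other design points are i.i.d. and visit $o(n)$ cells of any partition, by Section 4.2. So almost every conditional model is admissible.

Their mixture is the model with i.i.d. uniform design, $m=0$ and error density $(1-\eta)\varphi+\eta g$. This model is admissible too, so $f_n$ tends to that density, which differs from $\varphi$.

**(b)** Let $\mathbf P_0$ be the model with i.i.d. uniform design, $m=0$ and $f=g$. Put $n_1=1$, and choose $n_{l+1}>ln_l$ with

$$\mathbf P_0\{\|f_{n_{l+1}}-g\|_1>1/l\}\le2^{-ln_l}/l .$$

Repeat the construction of (a), with $\theta_i=0$ if $n_l<i\le ln_l$ for some $l$, and with independent random signs $\theta_i$ for all other $i$. In each conditional model, $\mathbf EN_{ln_l}(\mathcal P)/(ln_l)\to0$. By Fatou's lemma the model is admissible.

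Since $\varphi\le2g$, the law of $\mathcal D_{n_{l+1}}$ under the mixture has density at most $2^{ln_l}$ with respect to its law under $\mathbf P_0$. So $f_{n_l}\to g$ in probability under the mixture.

**(c)** Let $\chi_1,\chi_2,\dots$ be independent Bernoulli variables with $\mathbf P\{\chi_l=1\}=1/l$. We choose $0=n_0<n_1<\cdots$ below. Given the $\chi_l$, the design points are independent. Those in the block $n_{l-1}<i\le n_l$ are uniform on $(0,1/l]$ if $\chi_l=1$, and uniform on $(1/l,1]$ otherwise. Each $X_i$ is then uniform on $[0,1]$.

Given $n_1,\dots,n_{l-1}$, let $\mathbf P_l$ be the admissible model in which the $l$-th block never ends, $m=0$ and $f=g$. With $\delta=\|\varphi-g\|_1/2$, choose $n_l$ such that

$$\mathbf P_l\{\|f_{n_l}-g\|_1>\delta\}\le2^{-l-n_{l-1}} .$$

Then cut $(1/(l+1),1/l]$ into finitely many cells, so small that with probability at least $1-2^{-l}$ no two of $X_1,\dots,X_{n_l}$ share one of these cells. Let $\mathbf P_*$ be the mixture of Section 4.3 for the resulting design and partition.

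By the Borel–Cantelli lemma, a.s. the separation holds for all large $l$. Hence $E_{n_{l-1},n_l}$ occurs for all large $l$ with $\chi_l=1$, and there are a.s. infinitely many such $l$. By (10),

$$\mathbf P_*\big(E_{n_{l-1},n_l}\cap\{\|f_{n_l}-g\|_1>\delta\}\big)\le2^{-l}.$$

So $\mathbf P_*$-a.s. we have $\|f_{n_l}-g\|_1\le\delta$, and hence $\|f_{n_l}-\varphi\|_1\ge\delta$, infinitely often.

**(d)** We define numbers $p_l$, $n_l$ and independent random sets $A_l\subset[0,1]$ recursively, starting with $p_1=1/2$. Put $m_l=p_l^{-1}I_{A_l}$ and

$$g_l=(1-p_l)\varphi(\cdot+1)+p_l\varphi(\cdot+1-1/p_l).$$

The density $g_l$ has mean zero. Let $\mathbf P_l$ be the mixture of the models with regression function $1+m_1+\dots+m_{l-1}$ and error density $g_l$. Choose $n_l\ge l$ with $\mathbf P_l\{\|f_{n_l}-g_l\|_1>1/l\}\le1/l$. Divide $[0,1]$ into $ln_l^2$ equal intervals, and include each in $A_l$ independently with probability $p_l$. Put $p_{l+1}=p_l/(2ln_l)$.

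Since $\sum_l p_l<\infty$, the sum $m=\sum_lm_l$ is a.s. finite almost everywhere. Set it to zero where it is infinite, and take $f=\varphi$. Outside an event of probability at most

$$\frac1l+n_l\sum_{j>l}p_j\le\frac2l,$$

the first $n_l$ design points lie in different intervals of level $l$ and avoid all $A_j$ with $j>l$. When the intervals are different, the variables $I_{A_l}(X_i)$ are, given the design, independent Bernoulli variables with parameter $p_l$. Hence the law of $\mathcal D_{n_l}$ under this mixture is within total variation distance $2/l$ of its law under $\mathbf P_l$. Since $g_l\to\varphi(\cdot+1)$ in $L_1$, we obtain $f_{n_l}\to\varphi(\cdot+1)\neq\varphi$ in probability. □
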